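# How Long Does the Largest Tile Last in an I.I.D. Data Stream?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest tile of a sliding window is the itemset that maximizes frequency times size. We ask how fast its identity changes when the transactions are i.i.d. and no gap between expected areas is assumed. For $d$ items, non-empty transactions and window size $w\ge Cd^7$, we prove three bounds that hold for every distribution. During $w$ slides the largest tile changes $O(\sqrt{dw})$ times in expectation. These changes involve only $O(d^2)$ different tiles in expectation, however large $w$ is. With probability at least 0.9, the current largest tile keeps its place for the next $\Omega(w/d^2)$ slides. One distribution attains all three orders as $w\to\infty$, whereas a stream that is not i.i.d. can have exponentially many different largest tiles. Under the same assumptions, $O(d^2(d+\log w))$ recomputations per $w$ slides suffice to report every largest tile with high probability.

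## 1 Introduction

The area of an itemset is the number of ones that it covers in the data matrix. Lam, Pei, Prado, Jeudy and Fromont [9] proposed to monitor the tiles of largest area in a sliding window. Their algorithms store candidates that might become largest later, and their exact summary grows quickly with the window. They bound the errors of an approximate summary for i.i.d. transactions, and they give a separate guarantee for *long lasting tiles*.

This raises a question about the stream itself. How long does a largest tile last, and how many candidates ever become largest? If one itemset is well ahead in expectation, it stays ahead. However, exponentially many itemsets can be tied in expectation, with strongly dependent areas, and then sampling noise decides between them.

In this paper we answer the question for i.i.d. streams and polynomially large windows. There are two time scales. In the worst case the lead changes once every $\sqrt{w/d}$ slides on average, but a new tile joins the contest only once every $w/d^2$ slides on average. Thus, for very large windows, almost all changes bring back an earlier winner. For short transactions our bounds depend only logarithmically on $d$.

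The proofs rest on a property of the area. If the expected area of an itemset is nearly maximal, every other item must be missing from a noticeable share of its transactions, since otherwise adding that item would increase the area. We use this to show that a few extra transactions turn any near winner into the winner, while barely changing the distribution of the window. Hence there are few near winners.

Section 4 gives an algorithm that exploits this fact. Section 5 proves the upper bounds and Section 6 the lower bounds. We treat only the single largest tile.

## 2 Related Works

Tiles were introduced in [5]. The probabilistic bounds of [9] depend on a gap between areas, and the theorem on long lasting tiles takes persistence as a hypothesis. Sampling bounds for itemset mining [11, 12] control the error of estimated frequencies, but not the identity of the winner among near ties.

The closest result is due to Devroye, Lugosi and Neu [4]. If each of $N$ scores is perturbed by its own independent random walk, the leader changes $O(\sqrt{n\log N})$ times in $n$ steps in expectation. They also treat combinatorial scores with independent Gaussian noise on the coordinates. We borrow their term *lead pack* and their idea of bounding it by shifting the distribution. Winner gaps in smoothed analysis [1] likewise use independent coefficients. Here no noise is added, and items may depend on each other arbitrarily. Distinct leaders have also been counted in specific models of growing networks [6].

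Learning theory studies how empirical optimizers react to replacing a sample [3, 8, 13]. Section 5.3 begins with the standard identity between this reaction and the generalization gap [2]. That identity misses the changes caused by unequal tile sizes, which need a further argument. For general additive scores a small number of competitors does not imply stability: the least squares fit to $w$ coin flips has only $w+1$ possible values, yet it changes at half of the slides.

Lemma 5 adapts the forward and backward martingale decomposition of Lyons and Zheng [10]. We know of no earlier bound on the turnover of largest tiles.

## 3 Problem Definition

The alphabet has $d\ge2$ items. Transactions $T_1,T_2,\dots$ are drawn independently from a distribution $\mu$. They are non-empty and have at most $m$ items, where $m=d$ is allowed. An *itemset* is a non-empty set of at most $m$ items. The window at time $t$ is $W_t=T_{t-w+1}\cdots T_t$.

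For a multiset $S$ of transactions, $f_S(I)$ counts those that contain $I$, and $A_S(I)=|I|f_S(I)$ is the area. We write $S+S'$ for the union of multisets. The *largest tile* $L(S)$ is the itemset of maximum area, which is necessarily closed. All ties are broken by one fixed order on itemsets.

**Definition 1 (Turnover).** The *change rate* is $\Pr(L(W_{t+1})\ne L(W_t))$. The number of different itemsets other than $L(W_t)$ among $L(W_{t+1}),\dots,L(W_{t+b})$ is denoted by $N_b$.

*Example 1 (One missing item).* Let $d$ be even, and let each transaction omit one uniformly random item. An itemset of size $s$ has expected area $ws(1-s/d)$. All $\binom d{d/2}$ itemsets of size $d/2$ are therefore tied for the maximum.

Put $h=m\ln(ed/m)$. There are at most $e^h$ itemsets, and $h=d$ when $m=d$. In Sections 4 and 5 we assume
$$w\ge C_0\,d\,(mh)^3, \tag{1}$$
where $C_0$ is a sufficiently large absolute constant. For $m=d$ this reads $w\ge C_0d^7$. Constants hidden in $O$ and $\Omega$ are absolute.

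For real $1\le s\le m$ let $H_s=20s\ln(ed/s)$. Put $H=H_m=20h$ and $\ell=H+\ln w$. At equality in (1) we have $\ell\le27h+\ln C_0$, and $w/\ell^2$ increases with $w$. Hence
$$w\ge C_1\,d\,m^3h\,\ell^2, \tag{2}$$
where $C_1$ can be made as large as needed by increasing $C_0$.

## 4 Algorithm

### 4.1 Lazy Recomputation

Call an itemset *high* in $S$ if its area is at least $(1-\frac1{10m})A_S(L(S))$. When $f_S(I)>0$, define
$$D_S(I,J)=\big||I|-|J|\big|+|J|\Big(1-\frac{f_S(I\cup J)}{f_S(I)}\Big).$$
Algorithm 1 discards $I$ if some $J$ is ahead of it by a margin proportional to $D_S(I,J)$. Similar tiles fluctuate together, so a small margin is enough to decide between them.

**Algorithm 1.** Store the window. Let $b=\lfloor cw/(mh\ell)\rfloor$, where $c>0$ is a small absolute constant.

1. Every $b$ slides, take the current window $S$ and set $y=\frac1{100}\sqrt{A_S(L(S))/(mH)}$. List the high itemsets $I$ such that $A_S(J)-A_S(I)\le yD_S(I,J)$ for every high $J$.
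2. At every slide, update the areas of the listed itemsets and report the largest.

**Theorem 1.** *For an i.i.d. stream satisfying (1), each list has expected size $O(1)$. Over any $w$ consecutive slides, Algorithm 1 builds $O(mh(h+\ln w))$ lists, and all its answers are correct with probability at least $1-1/w$.*

The proof is in Section 5.1. Building a list may take exponential time. The theorem bounds how often this cost is paid.

### 4.2 Contenders

Write $\mu_I=\Pr(I\subseteq T)$, $u_I(T)=|I|\mathbf 1\{I\subseteq T\}$ and $\alpha_I=Eu_I=|I|\mu_I$. Let $\alpha=\max_I\alpha_I$. Transactions are non-empty, so $\alpha\ge1/d$.

An itemset $I$ is a *contender* if $\alpha\le(1+\frac1{4m})\alpha_I$. Let $\mathcal C_s$ be the set of contenders of size at most $s$, and put
$$K_s=\sqrt{\frac{w\alpha}{4sH_s}},\qquad K=K_m.$$
By (2),
$$w\alpha\ge C_1m^3\ell,\qquad K_s\ge K\ge\sqrt{C_1/80}\;m\ell\ge1000\,m\ell. \tag{3}$$
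If $\mathcal C_s$ is non-empty, then $\alpha\le2s$ and $K_s\le\sqrt w$. Moreover,
$$n\mu_I\ge K_s^2H_s\qquad\text{for } I\in\mathcal C_s,\ n\ge w-1. \tag{4}$$

For distinct contenders define
$$\theta(I,J)=|J|\Pr(J\not\subseteq T\mid I\subseteq T),\qquad D(I,J)=\big||I|-|J|\big|+\theta(I,J).$$
We omit the arguments when the pair is clear.

**Lemma 1.** *Let $I\ne J$ be contenders. If $|J|\ge|I|$, then $\theta\ge\frac38\max(1,|J|-|I|)$. In all cases, $D\ge\frac38$ and $E(u_I-u_J)^2\le3\alpha D$.*

*Proof.* We have $|I\cup J|\mu_{I\cup J}\le\alpha\le(|I|+\frac14)\mu_I$. If $|J|\ge|I|$, then $J\setminus I$ is non-empty and $|I\cup J|\le2|J|$. Therefore
$$\theta\ge|J|\,\frac{|J\setminus I|-1/4}{|I\cup J|}\ge\tfrac38|J\setminus I|.$$
If $|J|<|I|$, then $D\ge1$. Finally, $Eu_Iu_J=\alpha_I(|J|-\theta)$, so
$$E(u_I-u_J)^2=\alpha_I(|I|-|J|+2\theta)+|J|(\alpha_J-\alpha_I)\le2\alpha D+\alpha/4\le3\alpha D.\qquad\square$$

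A window $S$ is *regular* if it satisfies the following conditions.

- (R1) $|A_S(I)-w\alpha_I|\le w\alpha/(100m)$ for every itemset $I$.
- (R2) $\sum_{T\in S}(u_I(T)-u_J(T))^2\le6w\alpha D(I,J)$ for all distinct contenders.
- (R3) $|D_S(I,J)-D(I,J)|\le1/8$ for all distinct contenders.

**Lemma 2.** *A window is regular with probability at least $1-e^{-10\ell}$. Every high itemset of a regular window is a contender. The largest tile of a regular window is high in every regular window.*

*Proof.* Each individual inequality fails with probability at most $2\exp(-\Omega(w\alpha/m^3))$. For (R1), use Bernstein's inequality with $0\le u_I\le m$ and $Eu_I^2\le m\alpha$. For (R2), use Lemma 1 and the Chernoff bound for summands in $[0,m^2]$. For (R3), condition on $f_S(I)$, which is at least $w\alpha/(4m)$ unless (R1) fails, and use Hoeffding's inequality. A union bound and (3) give the first claim.

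By (R1), a high itemset has $\alpha_I\ge(1-0.12/m)\alpha$, so it is a contender. A largest tile has $\alpha_I\ge(1-0.02/m)\alpha$. Its area in any regular window is thus at least $(1-0.03/m)w\alpha$, while no area exceeds $(1+0.01/m)w\alpha$. $\square$

We also need a bound on normalized deviations that contains no factor $\ln w$.

**Lemma 3.** *Let $S$ consist of $n$ independent transactions. Consider at most $e^{H_s}$ sets $G$ of transactions, each with $n\mu(G)\ge H_s$. Let $S(G)$ count the members of $S$ in $G$, and put*
$$Z=\max_G\frac{|S(G)-n\mu(G)|}{\sqrt{n\mu(G)H_s}}.$$
*Then $E[e^{5Z}\mathbf 1\{Z\ge6\}]=O(e^{-H_s})$. In particular, $Ee^{5Z}=O(1)$.*

*Proof.* For $z\ge6$, Bernstein's inequality gives
$$\Pr(Z\ge z)\le2\exp\Big(H_s-\frac{z^2H_s}{2+2z/3}\Big)\le e^{-zH_s/2}.$$
Sum $e^{5(z+1)-zH_s/2}$ over the integers $z\ge6$, using $H_s\ge20$. $\square$

## 5 Theoretical Analysis

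We first count the near winners of one window. We then bound how often any other tile wins, and finally how often the lead changes.

### 5.1 Lead Pack Bound

Fix $s$ with $\mathcal C_s\neq\emptyset$. The *lead pack* of $S$ at tolerance $y$ is
$$\mathcal P_y(S)=\{I\in\mathcal C_s:\ A_S(J)-A_S(I)\le yD(I,J)\text{ for all }J\in\mathcal C_s\setminus\{I\}\}.$$
For a real *discount* $j$, let $L_j(S)$ be the member of $\mathcal C_s$ that maximizes the score $|I|(f_S(I)-j)$. The pack contains $L_j(S)$ whenever $|j|\le y$.

**Lemma 4.** *If $S$ consists of $n\in\{w-1,w\}$ independent transactions and $10m\ell\le y\le K_s/25$, then*
$$E|\mathcal P_y(S)|\le1+O(y/K_s).$$

*Proof.* Put $q=\lceil23y\rceil\le K_s$ and $j=7q/8$. For $I\in\mathcal C_s$, let $P^I$ consist of $q$ fresh independent transactions, each conditioned on containing $I$. We show that adding $P^I$ and applying the discount $j$ almost always turns a pack member $I$ into the winner.

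Fix $J\ne I$ in $\mathcal C_s$, and let $X$ count the transactions of $P^I$ that do not contain $J$. The operation increases the score of $I$ relative to $J$ by
$$g=\tfrac q8(|I|-|J|)+|J|X.$$
If $\theta<1/8$, Lemma 1 forces $|J|<|I|$, and so $g\ge qD/9$.

If $\theta\ge1/8$, then $X$ is binomial with mean $q\theta/|J|\ge q/(8m)$. Hence $|J|X\ge q\theta/2$ except with probability $e^{-q/(64m)}$. For $|J|<|I|$ this gives $g\ge qD/8$. For $|J|\ge|I|$, Lemma 1 gives $|J|-|I|\le8\theta/3$, so $g\ge q\theta/6\ge qD/22$.

Thus $g>yD$ for all $J$, except with probability $e^{H-q/(64m)}\le w^{-2}$. Since $P^I$ is independent of $S$,
$$(1-w^{-2})\Pr(I\in\mathcal P_y(S))\le\Pr(L_j(S+P^I)=I). \tag{5}$$

Now let $R$ consist of $n'=n+q$ unconditioned transactions. The multiset $S+P^I$ is distributed as $R$ conditioned on its last $q$ transactions containing $I$. Given the multiset $R$, that event has probability at most $(f_R(I)/n')^q$. The right side of (5) is therefore at most
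$$E\Big[\mathbf 1\{L_j(R)=I\}\Big(\frac{f_R(I)}{n'\mu_I}\Big)^q\Big].$$
Let $Z$ be the variable of Lemma 3 for $R$ and the sets $\{T:I\subseteq T\}$, $I\in\mathcal C_s$. By (4), the fraction is at most $1+Z/K_s$. The events $L_j(R)=I$ are disjoint. Summing over $I$ and using convexity gives
$$(1-w^{-2})E|\mathcal P_y(S)|\le Ee^{qZ/K_s}\le1+\frac q{K_s}E(e^Z-1)=1+O(y/K_s).$$
The lemma follows because $w^{-2}\le y/K_s$. $\square$

*Proof of Theorem 1.* Take $s=m$, and suppose a list is built from a regular window $S$. Its tolerance lies between $0.99K/50$ and $1.01K/50$. By (R3) and Lemma 1, $2/3\le D_S/D\le4/3$. Also, a contender that is not high is behind every high itemset. Hence the list is contained in $\mathcal P_{K/25}(S)$ and contains every high member of $\mathcal P_{K/100}(S)$. By Lemmas 2 and 4, its expected size is $O(1)+e^{h-10\ell}=O(1)$.

Let $S'$ be the window $i\le b$ slides later. Suppose that both windows are regular and $I=L(S')$ is not listed. By Lemma 2, $I$ is high in $S$, so it is a contender outside $\mathcal P_{K/100}(S)$. For some contender $J$, the difference $A(I)-A(J)$ has then increased by more than $KD/100$.

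For a fixed pair, this increase is a sum of $i$ independent centered terms, each bounded by $2m$ and of variance at most $6\alpha D$. Bernstein's inequality bounds its probability by
$$\exp\big(-\Omega(\min\{K^2/(b\alpha),\,K/m\})\big)\le e^{-10\ell},$$
provided $c$ is small and $C_1$ is large. Each answer is thus wrong with probability at most $(2+e^{2h})e^{-10\ell}\le w^{-2}$. The number of lists follows from the choice of $b$. $\square$

### 5.2 Long Lasting Tiles

A union bound over times and competitors, as just used, loses a factor $\ell$. The following inequality lets us avoid that loss.

**Lemma 5.** *For every real function $\varphi$ of the multiset of transactions in a window,*
$$\Pr\Big(\max_{i\le b}|\varphi(W_{t+i})-\varphi(W_t)|\ge1\Big)\le9b\,E(\varphi(W_{t+1})-\varphi(W_t))^2.$$

*Proof.* Let $M_i$ be the $w-1$ transactions shared by $W_{t+i-1}$ and $W_{t+i}$. Let $\bar\varphi_i$ be the average of $\varphi(M_i+T)$ over a fresh $T$. The $i$-th increment is $x_i-x_i'$, where
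$$x_i=\varphi(W_{t+i})-\bar\varphi_i,\qquad x_i'=\varphi(W_{t+i-1})-\bar\varphi_i.$$
The variable $x_i$ has mean zero given all transactions before the arriving one. Likewise, $x'_i$ has mean zero given all transactions after the expiring one. So $(x_i)$ is a martingale difference sequence, and $(x'_i)$ is one in reverse time. Each term has variance $\frac12E(\varphi(W_{t+1})-\varphi(W_t))^2$.

A prefix sum of $(x'_i)$ is a difference of two suffix sums. The event in the lemma therefore forces a prefix sum of $(x_i)$ or a suffix sum of $(x'_i)$ to reach $1/3$ in absolute value. Apply Kolmogorov's inequality to both. $\square$

**Lemma 6.** *Let $s=m$ and $10m\ell\le y\le K/50$. The expected number of contenders outside $\mathcal P_y(W_t)$ that become the largest tile within $b$ slides is $O(b\alpha/(yK))$.*

*Proof.* We may assume there are at least two contenders. For each contender $I$, put
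$$\Gamma_I(S)=\max_{J\in\mathcal C_m\setminus\{I\}}\frac{A_S(J)-A_S(I)}{D(I,J)},$$
and let $\varphi_I$ be $1-\Gamma_I/y$ truncated to $[0,1]$. Then $\varphi_I=0$ when $I$ is outside the pack, and $\varphi_I=1$ when $I$ is largest.

Let $S=M+T$ and $S'=M+T'$ be consecutive windows. By Lemma 5 and the symmetry between them, it suffices to prove
$$\sum_IE(\varphi_I(S')-\varphi_I(S))_+^2=O\big(\alpha/(yK)\big). \tag{6}$$

Suppose $\varphi_I(S')>\varphi_I(S)$. Then $\Gamma_I(S)>0$ and $\Gamma_I(S')<y$. One slide changes $\Gamma_I$ by at most $2m/(3/8)\le y$. Hence $I\in\mathcal P_{2y}(S)\setminus\{L_0(S)\}$.

Let $J$ attain $\Gamma_I(S)$, chosen as a function of the multiset $S$, and put $v=u_J-u_I$. Then
$$(\varphi_I(S')-\varphi_I(S))_+\le\frac{|v(T)-v(T')|}{yD(I,J)}.$$
Given the multiset $S$, the transaction $T$ is a uniform member of it and $T'$ is fresh. If $S$ is regular, (R2) and Lemma 1 bound the conditional second moment of the right side by $18\alpha/(y^2D)\le48\alpha/y^2$. The left side of (6) is therefore at most
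$$\frac{48\alpha}{y^2}\big(E|\mathcal P_{2y}(S)|-1\big)+e^{h-10\ell}.$$
Lemma 4 completes the proof. $\square$

**Theorem 2.** *For an i.i.d. stream satisfying (1) and $100dm^2\ell^2\le b\le w$,*
$$EN_b=O\Big(\sqrt{\frac{mh\,b}{w}}+\frac{mh\,b}{w}\Big).$$
*In particular, $w$ slides produce $O(mh)$ different largest tiles in expectation. With probability at least 0.9, the current largest tile remains largest throughout the next $\Omega(w/(mh))$ slides.*

*Proof.* Take $y=\min(\sqrt{b\alpha},K/50)$, which is at least $10m\ell$. Irregular windows contribute at most $(w+1)e^{-10\ell}$ to $EN_b$. Count the remaining tiles by Lemma 4 if they lie in $\mathcal P_y(W_t)$, and by Lemma 6 otherwise. This gives
$$EN_b=O\big(y/K+b\alpha/(yK)\big).$$
Now use $b\alpha/K^2=80mhb/w$. For the last two claims, take $b=w$ and $b=\lfloor c'w/(mh)\rfloor$ with a small constant $c'$. Both values are admissible by (2). $\square$

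### 5.3 Change Rate Bound

Lemma 4 does not reach the scale of a single transaction, so the change rate needs a separate argument.

**Theorem 3.** *For an i.i.d. stream satisfying (1), the change rate is $O(\sqrt{h/w})$. Thus the largest tile changes $O(\sqrt{hw})$ times in expectation during $w$ slides.*

*Proof.* Let $M$ consist of $n=w-1$ independent transactions, and let $T,T'$ be two more. Put $W=M+T$, $I=L(W)$ and $J=L(M+T')$.

*Step 1: slides that affect the two frequencies differently.* Define
$$\xi=\mathbf 1\{I\subseteq T\}-\mathbf 1\{I\subseteq T'\},\qquad\eta=\mathbf 1\{J\subseteq T\}-\mathbf 1\{J\subseteq T'\}.$$
If $I\ne J$, the fixed tie order gives $|I|\xi>|J|\eta$. Since $\xi,\eta\in\{-1,0,1\}$, we always have $\xi\ge\eta$. By exchangeability,
$$E(\xi-\eta)=2E\big[f_W(I)/w-\mu_I\big]. \tag{7}$$
Hoeffding's bound on the maximum of $e^h$ deviations shows that this is at most $\sqrt{2h/w}$. The same bound therefore holds for $\Pr(\xi\ne\eta)$.

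Every other change has $\xi=\eta=\pm1$, and by symmetry we consider $+1$. Then $T$ contains both tiles, $T'$ contains neither, and $|I|>|J|$. By Lemma 2 we may assume that both tiles are contenders.

Split this event according to $s/2<|I|\le s$, where $s=m,m/2,m/4,\dots$ and $s\ge1$. Since $\sum_s\sqrt{H_s}=O(\sqrt h)$, it suffices to bound each part by $O(\sqrt{H_s/w})$. Fix $s$. On its part of the event, $I=L_0(W)$ and $J=L_0(M+T')$, with winners taken in $\mathcal C_s$. From now on we use these as the definitions of $I$ and $J$.

*Step 2: identifying the pair from $M$.* If $J\not\subseteq T'$, then $J=L_0(M)$. Put $B=L_{-1}(M)$. If $B\subseteq T$, then $I=B$. Consequently,
$$1+E\frac{\mathbf 1\{I\subseteq T,\ B\not\subseteq T\}}{\mu_I}
=E\frac{\mathbf 1\{I\subseteq T\}}{\mu_I}
=E\frac{f_W(I)}{w\mu_I}\le1+O(1/K_s),$$
where the last step uses (4) and Lemma 3. When $|I|>s/2$ we have $\mu_I\le2\alpha/s$. The case $B\not\subseteq T$ therefore contributes $O(\alpha/(sK_s))$, which is $O(\sqrt{H_s/w})$ because $\alpha\le2s$. In the remaining case, $I=L_{-1}(M)$ and $J=L_0(M)$.

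*Step 3: averaging over discounts.* Fix a pair $I\ne J$ in $\mathcal C_s$ with $|I|>s/2$. Let $G_1$ be the set of transactions that contain both, and $G_0$ the set of those that contain neither. Put $p_i=\mu(G_i)$ and $\rho=\min(p_0,p_1)$. Let $\mathcal E_j$ be the event
$$L_{j-1}(M)=I,\qquad L_j(M)=J.$$
The remaining probability is at most $\sum_{I,J}\rho\Pr(\mathcal E_0)$. These events are disjoint, so pairs with $\rho\le\sqrt{H_s/w}$ contribute at most $\sqrt{H_s/w}$.

For each other pair, set $\kappa=\lfloor\frac1{100}\sqrt{w\rho/H_s}\rfloor$. Since $\rho\le2\alpha/s$, we have $\kappa\le K_s/25$. Let $Z$ be the variable of Lemma 3 for $M$ and the sets $G_0,G_1$ of all these pairs.

Let $0\le j\le\kappa$ be an integer. Condition on the counts $(M(G_0),M(G_1))=(x,z)$ with $x\ge np_0/2$. Replace $j$ random transactions of $M$ in $G_0$ by fresh ones conditioned on $G_1$. The result has the law of $M$ given the counts $(x-j,z+j)$. The frequencies of $I$ and $J$ rise by exactly $j$, and no frequency rises by more. Hence the replacement turns $\mathcal E_0$ into $\mathcal E_j$.

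The multinomial probability of the old counts, divided by that of the new counts, is
$$\Big(\frac{p_0}{p_1}\Big)^j\prod_{i=1}^j\frac{z+i}{x-j+i}\le\Big(\frac{1+\delta_1}{1+\delta_0}\Big)^j,$$
where $1+\delta_0=(x-j)/(np_0)$ and $1+\delta_1=(z+j)/(np_1)$. We have $1+\delta_0\ge1/4$ and $j|\delta_i|\le Z$, with $Z$ evaluated after the replacement. The ratio is thus at most $\exp(j|\delta_1|+4j|\delta_0|)\le e^{5Z}$. A Chernoff bound for $x<np_0/2$ now gives
$$\Pr(\mathcal E_0)\le e^{-n\rho/8}+E[\mathbf 1_{\mathcal E_j}e^{5Z}].$$

The first terms sum over all pairs to at most $\exp(H_s-\sqrt{wH_s}/16)\le1/w$. Average the second terms over $j=0,\dots,\kappa$, and note that $\rho/(\kappa+1)\le100\sqrt{H_s/w}$. Their total contribution is at most
$$100\sqrt{H_s/w}\;E[Ve^{5Z}],$$
where $V$ counts the integers $0\le j\le K_s/25$ with $L_{j-1}(M)\ne L_j(M)$.

At each such $j$ the size of the winner strictly decreases. Therefore $V\le s$ and $V\le|\mathcal P_{K_s/25}(M)|$. Lemmas 3 and 4 give
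$$E[Ve^{5Z}]\le e^{30}EV+O(se^{-H_s})=O(1).\qquad\square$$

## 6 Lower Bounds

### 6.1 An I.I.D. Stream

For $m=d$, Example 1 matches the bounds on the change rate, the lifetime and the number of different tiles.

**Theorem 4.** *Fix an even $d$ and consider the stream of Example 1 as $w\to\infty$.*

1. *The change rate is $\Omega(\sqrt{d/w})$.*
2. *For fixed $0<\tau\le1$, two windows $(\tau+o(1))w$ slides apart have the same largest tile with probability at most $O(e^{-\Omega(d\sqrt\tau)})+o(1)$.*
3. *During $w$ slides there are $\Omega(d^2)$ different largest tiles in expectation.*

*Proof.* Let $r=d/2$, and let $n_a$ count the transactions of the window that omit item $a$. Except with probability exponentially small in $w$, the largest tile has size $r$. It then consists of $r$ items with the smallest counts.

(1) Since $\xi-\eta\le2$, equation (7) shows that the change rate is at least $E[f_W(I)/w-\mu_I]$. Itemsets of size $r$ have $\mu_I=1/2$. Choosing the less often omitted item from each of $r$ fixed pairs gives frequency
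$$\frac w2+\frac12\sum_{i=1}^r|n_{2i-1}-n_{2i}|.$$
By the central limit theorem, each absolute difference has mean $\Omega(\sqrt{w/d})$. The claim follows.

(2) By the multivariate central limit theorem, the joint law of the two orderings of the counts converges to that of $(X_a)$ and $(X'_a)$. Here the $(X_a,X'_a)$ are independent pairs of standard normal variables with correlation $1-\tau$.

Put $j=\lceil d\sqrt\tau/20\rceil$ and consider the $2j$ middle values of $X$. They lie in $[-1,1]$ except with probability $O(e^{-\Omega(d)})$. On this interval the normal density exceeds $1/5$. If their range exceeds $\sqrt\tau$, the range of the corresponding uniform order statistics thus exceeds $\sqrt\tau/5$. The latter event has probability
$$\Pr\big(\mathrm{Bin}(d,\sqrt\tau/5)\le2j-2\big)\le e^{-d\sqrt\tau/40}.$$

Otherwise, match the $j$ lower middle items with the $j$ upper ones. Given $X$, the matched pairs reverse their order in $X'$ independently, each with probability at least $\Pr(\mathcal N(0,2\tau)>\sqrt\tau)>1/5$. Any reversal changes the tile. So in this case the tile is unchanged with probability at most $(4/5)^j$.

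(3) Take $d^2$ windows spaced $\lfloor w/d^2\rfloor$ slides apart. Let $R$ count the ordered pairs of them, including identical ones, that have the same largest tile. By part 2,
$$ER\le d^2\Big(1+\sum_{i\ge1}O\big(e^{-\Omega(\sqrt i)}\big)\Big)+o(1)=O(d^2).$$
By Cauchy–Schwarz there are at least $d^4/R$ different tiles. Jensen's inequality completes the proof. $\square$

### 6.2 A Stream without Independence

The same $d$ transactions behave very differently when their order is chosen.

**Proposition 1.** *Let $d=2r$, $n\ge\binom dr$ and $w=dn+r$. There is a stream of transactions, each omitting one item, in which $\binom dr$ consecutive windows all have different largest tiles.*

*Proof.* The subsets of size $r$ can be listed as $I_1,I_2,\dots$ so that each is obtained from the previous one by exchanging one item [7]. Say that $I_{i+1}$ drops $a_i$ and gains $a'_i$.

In the first window, omit each item of $I_1$ exactly $n$ times and each other item $n+1$ times. Since $n\ge\binom dr$, we can order this window so that its $i$-th transaction omits $a'_i$ for every $i<\binom dr$. Let the $i$-th arriving transaction omit $a_i$.

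In the $i$-th window the counts are then $n$ on $I_i$ and $n+1$ elsewhere. An itemset of size $s$ has area at most $s(d-s)(n+1)\le r^2(n+1)$, and only $I_i$ attains $r^2(n+1)$. $\square$

## 7 Conclusions and Future Works

We determined the worst-case turnover of the largest tile over i.i.d. streams of non-empty transactions on $d$ items, for sufficiently large windows. During $w$ slides there are $\Theta(\sqrt{dw})$ changes among $\Theta(d^2)$ tiles in expectation, and the tile that leads at a given time lasts on the order of $w/d^2$ slides.

Three questions remain open. The upper bounds require (1), and we do not know the right orders for smaller windows. For short transactions, Example 1 on about $m$ items matches our bounds only up to logarithmic factors in $d$. Finally, the proofs do not cover the top $k$ tiles for $k>1$. Those tiles need not be contenders, so Lemma 1 does not apply to them, and a single transaction can make an itemset closed.
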